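# Unbiased variational Bayes by optional stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayes with an intractable likelihood (VBIL) replaces the log-likelihood by the logarithm of a sample mean. It has the correct optimum if the resulting Jensen gap does not depend on the parameter, and the inner sample size is adapted with this aim. We ask whether a sample size chosen from the simulations alone can achieve the aim exactly. For weights in $[0,1]$ with variance at least $v>0$, we construct a single stopping rule under which the logarithm of the plain sample mean is exactly unbiased, whatever the law of the weights. The rule comes arbitrarily close to the sequential Cramér–Rao bound. To leading order, its sample size is proportional to the inverse square root of the likelihood and does not involve the variance. The usual variance-targeting rule, in contrast, fails already at first order. For indicator kernels with acceptance probability in $(0,b]$, $b<1$, we show that a constant gap must be negative, and that every sufficiently small negative gap is attained.

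## 1. Introduction

Variational Bayes (VB) approximates a posterior $p(\theta|y^*)\propto p(\theta)p(y^*|\theta)$ by the member $q_\lambda$ of a tractable family that maximizes the evidence lower bound (ELBO). In approximate Bayesian computation (ABC) and in latent variable models, the likelihood is an expectation that can only be simulated. The VBIL method of Tran, Nott and Kohn [14] then uses the logarithm of an average of $N$ simulated weights in place of the log-likelihood. This lowers the ELBO by a Jensen gap, which can move the optimum if it varies with $\theta$. Tran et al. tune $N$ to make the gap roughly constant. Ong et al. [12] do so sequentially, adding simulations until an estimated variance reaches a target.

The known exact remedies change the estimator. He, Xu and Wang [6] use randomized multilevel Monte Carlo (MLMC) [13]; see also Ishikawa and Goda [9]. Chopin, Crucinio and Singh [2] randomly truncate a Taylor series. For binary weights, inverse binomial sampling replaces the logarithm by a harmonic sum [5, 15], and Huber [8] uses auxiliary exponential variables to obtain an estimate whose relative error has a known law.

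Sequential analysis studies a second source of bias, namely stopping at a data-dependent time. Cox [4], Whitehead [16], and Coad and Woodroofe [3] approximate this bias for a given rule so that the estimate can be adjusted. We know of one classical case in which the two biases cancel: under inverse binomial sampling, the reciprocal of the sample mean is unbiased for the reciprocal of the success probability.

In this paper we ask whether the constant gap discussed in [6, Section 2] can be obtained exactly, without knowing the law of the weights and without changing the estimator. Every simulated weight must enter the average, so the only freedom is when to stop. We find that the gap can even be made zero. For each $v>0$ there is a stopping rule $T$ such that

$$\mathbb E\log\frac{X_1+\dots+X_T}{T}=\log \mathbb E X_1$$

for every iid sequence in $[0,1]$ with variance at least $v$. We are not aware of an earlier exact result of this kind for the logarithm, even for binary weights. The proof solves a transport equation along exponential tilts of the unknown law and then removes the remainder by a Neumann series. Correcting an error by rarely used statistics of growing degree is an idea from randomized MLMC and from Bernoulli factories [7, 11]. Here the corrections can act only on the sample size.

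Section 2 defines the gap and identifies the sample size that a zero gap requires. Section 3 develops the correction method, and Section 4 proves the main theorem. Section 5 treats indicator kernels with arbitrarily small acceptance probabilities. Section 6 relates the results to the models of [6], and Section 7 concludes.

## 2. Variational Bayes with a data-dependent sample size

Let $p(y^*|\theta)=\mathbb E[f(x;y^*)|\theta]$ with $x\sim p(x|\theta)$. We assume that $f$ is nonnegative and has a known upper bound, which we scale to $1$. For fixed $\theta$, the weights $X_i=f(x_i;y^*)$ are iid with an unknown law $P^\theta$ on $[0,1]$.

Let $\mathcal P$ be the set of all laws on $[0,1]$. We regard the mean $\mu$, the variance $\sigma^2$ and the third central moment $\kappa_3$ as functions on $\mathcal P$. Write $S_m=X_1+\dots+X_m$ and $\bar X_m=S_m/m$.

A *rule* is a stopping time $T\ge1$ for the weights, possibly using independent random numbers. It may not depend on their law, and it must be almost surely finite under the laws considered. Its *gap* is

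$$\tau_T(P)=\log\mu(P)-\mathbb E_P\log\bar X_T .$$

The ELBO $L$ and the VBIL objective $\tilde L$ are related by

$$\tilde L(\lambda)=\mathbb E[\log\bar X_T+\log p(\theta)-\log q_\lambda(\theta)]=L(\lambda)-\mathbb E_{q_\lambda}[\tau_T(P^\theta)].$$

If the gap is constant, they have the same maximizers. Under the usual conditions for the score function method,

$$\mathrm{SF}_T(\lambda)=\nabla_\lambda\log q_\lambda(\theta)\,[\log\bar X_T+\log p(\theta)-\log q_\lambda(\theta)]\tag{2.1}$$

is then unbiased for $\nabla_\lambda L(\lambda)$. When $T$ is independent of nondegenerate weights, Jensen's inequality makes the gap positive. For a general rule $\bar X_T$ is biased for $\mu$, and the gap can have either sign.

The effect of stopping is best seen along the tilts $P_t(\mathrm dx)=e^{tx}P(\mathrm dx)/\mathbb E_Pe^{tX_1}$. Writing $\mu_t=\mu(P_t)$ and $\sigma_t^2=\sigma^2(P_t)$, we have

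$$\frac{\mathrm d\mu_t}{\mathrm dt}=\sigma_t^2,\qquad \frac{\mathrm d\sigma_t^2}{\mathrm dt}=\kappa_3(P_t),\qquad|\kappa_3|\le\sigma^2 .\tag{2.2}$$

The next result is an integrated bias formula, obtained by differentiating a likelihood ratio as in [3].

**Theorem 2.1.** *Let $\mu(P)>0$, $t_0<t_1$ and $\alpha>0$. Suppose that the rules $T=T^{(n)}$ satisfy $T\ge\alpha n$ and $\bar X_T\ge\alpha$ under $P_t$ for $t\in[t_0,t_1]$. Suppose also that $n/T$ converges in $P_t$-probability to a constant $W_t$ for $t=t_0,t_1$. Then*

$$\lim_{n\to\infty}n\int_{t_0}^{t_1}\sqrt{\mu_t}\,\tau_T(P_t)\,\mathrm dt=\frac{W_{t_0}}{\sqrt{\mu_{t_0}}}-\frac{W_{t_1}}{\sqrt{\mu_{t_1}}}.$$

*Proof.* The function $\zeta(y,\mu)=\sqrt\mu\,(\log y-\log\mu)/(y-\mu)$ extends smoothly to $(0,\infty)^2$. On the diagonal, $\zeta=\mu^{-1/2}$ and $\partial_\mu\zeta=0$. Let $\ell_t$ be the likelihood ratio of $P_t$ to $P_{t_0}$ for the stopped sample. Since $\partial_t\log\ell_t=T(\bar X_T-\mu_t)$,

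$$\frac{\mathrm d}{\mathrm dt}\,\frac{\ell_t\,\zeta(\bar X_T,\mu_t)}{T}=\ell_t\left[\sqrt{\mu_t}\log\frac{\bar X_T}{\mu_t}+\frac{\sigma_t^2}{T}\,\partial_\mu\zeta(\bar X_T,\mu_t)\right].$$

The bracket is bounded, so Fubini's theorem gives

$$\int_{t_0}^{t_1}\sqrt{\mu_t}\,\tau_T(P_t)\,\mathrm dt=-\left[\mathbb E_{P_t}\frac{\zeta(\bar X_T,\mu_t)}{T}\right]_{t_0}^{t_1}+\int_{t_0}^{t_1}\sigma_t^2\,\mathbb E_{P_t}\frac{\partial_\mu\zeta(\bar X_T,\mu_t)}{T}\,\mathrm dt .$$

Multiply by $n$. We have $n/T\le1/\alpha$, and $\bar X_T\to\mu_t$ in probability by the strong law. Bounded convergence completes the proof. ∎

Thus, among such rules, a zero gap forces $W\propto\sqrt\mu$ along each family of tilts. The sample size must scale as $\mu^{-1/2}$, however the variance changes.

Now consider variance targeting, in the following form of the proposal in [12]. Stop at the first $m\ge\alpha n$ with $\bar X_m\ge\alpha$ and $\hat\sigma_m^2/(m\bar X_m^2)\le1/n$, where $\hat\sigma^2_m$ is the sample variance. For small $\alpha$ the strong law gives $W=\mu^2/\sigma^2$. By Theorem 2.1 and (2.2), the gap is, in the integrated sense,

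$$\frac1n\left(\frac{\mu\kappa_3}{\sigma^4}-\frac32\right)$$

to first order, whereas the intended value is $1/(2n)$. For Bernoulli weights this equals $-(1+\mu)/(2n(1-\mu))$, which is neither constant nor positive.

## 3. Exact correction by stopping

### 3.1. An algebra of estimable functionals

A *statistic of degree* $k\ge0$ is a bounded measurable complex function $h$ of $X_1,\dots,X_k$. Let $[h]$ denote the function $P\mapsto\mathbb E_Ph$ on $\mathcal P$. For an integer $r\ge0$, let $\mathcal A_r$ consist of the functions $F$ on $\mathcal P$ for which

$$\|F\|_r=\inf\Big\{\sum_{k\ge0}(1+k)^r\|h_k\|_\infty:\ F=\sum_{k\ge0}[h_k],\ h_k\text{ of degree }k\Big\}$$

is finite. We have $|F(P)|\le\|F\|_r$, and $\mathcal A_r$ is complete, being a quotient of a weighted $\ell^1$ sum by a closed subspace. Products are represented by evaluating statistics on disjoint samples. Since $1+k+l\le(1+k)(1+l)$, the space $\mathcal A_r$ is a commutative Banach algebra with unit. Real functions can be represented by real statistics. Note that $\mu=[X_1]$ and $\sigma^2=[(X_1-X_2)^2/2]$.

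Define

$$DF(P)=\frac{\mathrm d}{\mathrm dt}F(P_t)\Big|_{t=0},\qquad UF(P)=F(P_{-1}),\qquad VF(P)=\int_0^1F(P_{-t})\,\mathrm dt .$$

Below, $C$ denotes a constant that may change from line to line.

**Lemma 3.1.**

*(a) Let $H=[h]$ for a fixed statistic $h$ with values in $[0,1]$. Then $\|e^{i\xi H}\|_r\le C(1+\xi^2)^r$ for real $\xi$, and $\|\psi(H)\|_r\le C\|\psi\|_{C^{2r+2}[0,1]}$ for every $\psi\in C^{2r+2}[0,1]$.*

*(b) The operator $D$ is bounded from $\mathcal A_{r+1}$ to $\mathcal A_r$. If $h$ has degree $k$, then $D[h]=[hS_k]-k\mu[h]$.*

*(c) The operators $U$ and $V$ are bounded on $\mathcal A_r$, and $DVF=F-UF$.*

*Proof.* (a) We use the Poisson estimator (see, e.g., [1]). With $\nu=1+\xi^2$,

$$e^{i\xi H}=e^{-\nu}\sum_{j\ge0}\frac{\nu^j}{j!}\,[1+i\xi h/\nu]^j .$$

If $h$ has degree $k$, the $j$th power is represented by a statistic of degree $jk$ and modulus at most $(1+1/\nu)^j$. Hence $\|e^{i\xi H}\|_r\le e\,\mathbb E(1+kJ)^r\le C\nu^r$, where $J$ is Poisson with mean $\nu+1$.

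Next extend $\psi$ to a function supported in $[-1,2]$ with comparable $C^{2r+2}$ norm. Its Fourier transform is at most $C\|\psi\|_{C^{2r+2}}(1+\xi^2)^{-r-1}$ in modulus. Fourier inversion gives the second bound.

(b) The formula follows by differentiating the density of $P_t^{\otimes k}$. It shows that $D[h]=[h\,(S_k-kX_{k+1})]$. This statistic has degree $k+1$ and modulus at most $k\|h\|_\infty$. A series in $\mathcal A_{r+1}$ can therefore be differentiated termwise, and the bound follows.

(c) Let $0\le t\le1$ and let $h$ have degree $k\ge1$. Keep each $X_i$ with probability $e^{-tX_i}\ge1/e$. The kept values are iid with law $P_{-t}$. Let $J$ be the number of draws needed to keep $k$ of them, and put

$$h_{t,j}=\mathbb E\big[h(\text{kept values})\,\mathbf 1\{(j-1)k<J\le jk\}\ \big|\ X_1,\dots,X_{jk}\big].$$

Then $[h](P_{-t})=\sum_{j\ge1}[h_{t,j}](P)$. By Chernoff's bound,

$$\|h_{t,j}\|_\infty\le\|h\|_\infty\,\mathbb P\big(\mathrm{Bin}((j-1)k,1/e)<k\big)\le\|h\|_\infty\, e^{1-(j-1)/5}.$$

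Since $\sum_j(1+jk)^re^{-j/5}\le C(1+k)^r$, the operator $U$ is bounded. Integrating $h_{t,j}$ over $t$ shows the same for $V$. Finally, differentiate $VF(P_u)=\int_{u-1}^uF(P_t)\,\mathrm dt$ at $u=0$. ∎

### 3.2. The bias of a sample mean after a pilot

For $g\in C_c^\infty(\mathbb R)$ put

$$\mathcal B_gF=g'(\mu)\,DF+\tfrac12g''(\mu)\,\sigma^2F .$$

The second term describes the Jensen bias. The first describes the bias from reusing a pilot sample. We need the following expansion in norm, so that its remainder can be corrected in turn.

**Lemma 3.2.** *If $h$ has degree $k$ and $N\ge\max(k,1)$, then*

$$\big\|[h\,g(\bar X_N)]-g(\mu)[h]-N^{-1}\mathcal B_g[h]\big\|_r\le C(1+k)^{r+2}N^{-2}\|h\|_\infty ,$$

*where $C$ depends only on $g$ and $r$.*

*Proof.* Assume $\|h\|_\infty=1$. By Fourier inversion it suffices to treat $g(x)=e^{i\xi x}$, with an extra factor $(1+\xi^2)^{r+2}$ on the right.

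The map $M(u)=[e^{uX_1}]$ is entire with values in $\mathcal A_r$, and $M(0)=1$. So there is $u_0\in(0,1]$ such that $K(u)=\log M(u)=u\mu+u^2\sigma^2/2+\cdots$ is analytic in a neighborhood of $|u|\le u_0$. On this disc, $\|K(u)\|_r\le C|u|$ and $\|K(u)-u\mu\|_r\le C|u|^2$. Put

$$\rho=\frac{u_0}{(1+k)(1+\xi^2)},\qquad \Phi(z)=e^{i\xi\mu}\,[he^{i\xi zS_k}]\,\exp\left(\frac{K(i\xi z)-i\xi z\mu}{z}-kK(i\xi z)\right).$$

Then $\Phi$ is analytic on $|z|\le\rho$. There its three factors have norms at most $C(1+\xi^2)^r$, $C(1+k)^r$ and $C$, the first by Lemma 3.1(a). Thus $\|\Phi(z)\|_r\le C\rho^{-r}$. Moreover, $\Phi(0)=g(\mu)[h]$ and $\Phi'(0)=\mathcal B_g[h]$.

If $N\rho\ge2$, independence gives

$$[h\,g(\bar X_N)]=[he^{i\xi S_k/N}]\,M(i\xi/N)^{N-k}=\Phi(1/N).$$

Cauchy's estimates then bound the remainder by $C\rho^{-r}(N\rho)^{-2}$.

If $N\rho<2$, we bound the three terms separately by $(1+N)^r$, $C\rho^{-r}$ and $C\rho^{-r}(N\rho)^{-1}$. Each is again at most $C\rho^{-r}(N\rho)^{-2}$, which is the required bound. ∎

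### 3.3. Two-stage rules

Let $\mathcal C\subset\mathcal P$ be a class of laws with positive means. Let $T_N\ge N$, $N\ge1$, be rules with $\sup_N\mathbb E_P|\log\bar X_{T_N}|<\infty$ for each $P\in\mathcal C$. We shall choose the index $N$ from a pilot sample. For a real statistic $h$, define on $\mathcal C$

$$\beta_N(h)=\mathbb E_P\big[h\log(\bar X_{T_N}/\mu)\big].$$

Let $\mathcal BF=A_1DF+A_0F$, where $A_0,A_1$ are real and belong to every $\mathcal A_r$. We assume the following for every $r\ge1$, with constants $C$ and $N_0$ depending on $r$.

- **(A1)** If $h$ has degree $k$ and $N\ge N_0(1+k)^3$, then $\beta_N(h)=N^{-1}\mathcal B[h]+R$ on $\mathcal C$, for some real $R$ with $\|R\|_r\le C(1+k)^{r+3}N^{-2}\|h\|_\infty$.
- **(A2)** For each real $F\in\mathcal A_r$ there is a real $G$ with $\|G\|_r\le C\|F\|_r$ and $\mathcal BG=F$ on $\mathcal C$.
- **(A3)** There are a positive $\phi\in C^\infty[0,1]$ and a constant $c$, not depending on $r$, with $\mathcal B\,\phi(\mu)=c$ on $\mathcal C$.

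**Proposition 3.3.** *Let $s\ge1$ and $\epsilon>0$. There are $n_0,\delta>0$ with the following property. For all real $n\ge n_0$ and $\tau$ with $|n\tau+c|\le\delta$, there is a rule $T=T_N$, with a random index $N\ge n/(2\max(1,\|\phi\|_\infty))$, such that for all $P\in\mathcal C$,*

$$\tau_T(P)=\tau\qquad\text{and}\qquad\|N\phi(\mu)/n-1\|_{L^s}\le\epsilon .$$

*Proof.* Fix an integer $r\ge3s+5$ and a small $\eta>0$. For $k\ge0$ put

$$w_k=\eta(1+k)^{3-r},\qquad n_k=\lceil n\rceil(1+k)^3 .$$

Also put

$$w_*=1-\sum_kw_k,\qquad \bar w=\frac34\sum_k\frac{w_k}{(1+k)^3},\qquad\phi_*=\frac{\phi-\bar w}{w_*},\qquad k_*=\lfloor n^{1/(r+4)}\rfloor .$$

Choose finitely many numbers $z_j$ and smooth functions $\pi_j\ge0$ on $[0,1]$ such that

$$\sum_j\pi_j=1,\qquad\sum_jz_j\pi_j=\phi_*,\qquad|z_j-\phi_*(x)|\le\eta\ \text{ if }\pi_j(x)>0 .$$

For instance, take the hat functions of the grid $z_j=j\eta/2$, convolve them with a smooth even density on $[-\eta/2,\eta/2]$, and compose with $\phi_*$. Discard those that vanish identically. For small $\eta$, all remaining $z_j$ lie between $\frac12\min\phi$ and $2\max\phi$.

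The rule below also involves real statistics $a_k$ of degree $k$ with $\|a_k\|_\infty\le1/2$, which are determined in Step 3.

> **Algorithm 1.**
>
> 1. Draw $I\in\{*,0,1,2,\dots\}$ with probabilities $w_*,w_0,w_1,w_2,\dots$.
> 2. If $I=*$, simulate $k_*$ weights. Set $N=\lceil n/z_j\rceil$ with probability $\pi_j(\bar X_{k_*})$.
> 3. If $I=k\ge0$, simulate $k$ weights. Set $N=n_k$ with probability $\frac12+a_k$, and $N=2n_k$ otherwise.
> 4. Continue the same sequence of weights until time $T=T_N$, and return $\log\bar X_T$.

For large $n$ the pilot is shorter than $N$, so $T$ is a stopping time. Condition (A1) then applies in every branch, and $N$ has the stated lower bound.

*Step 1: the sample size.* The branches $k\ge0$ contribute at most $C\sum_kw_k(1+k)^{3s}\le C\eta$ to $\mathbb E|N\phi(\mu)/n-1|^s$. In the branch $*$, the selected $z_j$ equals $\phi(\bar X_{k_*})+O(\eta)$, and $\mathbb E|\bar X_{k_*}-\mu|\le k_*^{-1/2}$. Hence

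$$\mathbb E|N\phi(\mu)/n-1|^s\le C(\eta+k_*^{-1/2}),$$

with $C$ independent of $\eta$, $P$ and $a=(a_k)$. Fix $\eta$ so that this is at most $\epsilon^s$ for large $n$. From now on constants may depend on $\eta$.

*Step 2: the bias when $a=0$.* We have $-\tau_T=b_0+\Gamma a$ on $\mathcal C$, where

$$b_0=w_*\sum_j\beta_{\lceil n/z_j\rceil}\big(\pi_j(\bar X_{k_*})\big)+\frac12\sum_kw_k\big(\beta_{n_k}(1)+\beta_{2n_k}(1)\big),$$

$$\Gamma a=\sum_kw_k\big(\beta_{n_k}(a_k)-\beta_{2n_k}(a_k)\big).$$

At each $P\in\mathcal C$, the map $\Gamma$ is linear and continuous for the norm $\|a\|=\sup_k\|a_k\|_\infty$.

Apply (A1) to $b_0$, treating $1$ as a statistic of degree zero. Use also $1/\lceil n/z_j\rceil=z_j/n+O(n^{-2})$ and $\|\mathcal B[\pi_j(\bar X_{k_*})]\|_r\le Ck_*^{r+1}$. On $\mathcal C$ this gives

$$b_0=n^{-1}\mathcal B\big(w_*[\phi_*(\bar X_{k_*})]+\bar w\big)+R=n^{-1}\mathcal B[\phi(\bar X_{k_*})]+R,$$

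where $\|R\|_r\le Ck_*^{r+3}n^{-2}=o(1/n)$. Lemma 3.2, applied to a smooth extension of $\phi$, gives $\|[\phi(\bar X_{k_*})]-\phi(\mu)\|_{r+1}\le C/k_*$. By Lemma 3.1(b) and (A3),

$$b_0=c/n+F_0\ \text{ on }\mathcal C,\qquad\|F_0\|_r=o(1/n).\tag{3.1}$$

*Step 3: the exact correction.* Let $F\in\mathcal A_r$ be real. By (A2), there are real statistics $h_k$ of degree $k$ such that

$$\sum_k(1+k)^r\|h_k\|_\infty\le C\|F\|_r,\qquad\sum_k\mathcal B[h_k]=F\ \text{ on }\mathcal C .$$

Set $a_k=2n_kh_k/w_k=2\lceil n\rceil\eta^{-1}(1+k)^rh_k$. Then $\|a\|\le Cn\|F\|_r$. By (A1), $\Gamma a=F-F'$ on $\mathcal C$, where

$$\|F'\|_r\le C\sum_k\frac{(1+k)^{r+3}\|h_k\|_\infty}{n_k}\le\frac Cn\|F\|_r\le\frac12\|F\|_r$$

for large $n$. Repeat the construction with $F'$ in place of $F$, and so on, and add the resulting sequences $a$. The series converges geometrically. Its sum satisfies

$$\Gamma a=F\ \text{ on }\mathcal C,\qquad\|a\|\le C_1n\|F\|_r,$$

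with $C_1$ independent of $n$ and $F$.

Take $F=-\tau-c/n-F_0$ and $\delta=1/(4C_1)$. Then $\|a\|\le1/4+o(1)\le1/2$, so Algorithm 1 is well defined. By (3.1), $\tau_T=\tau$ on $\mathcal C$. ∎

## 4. Bounded weights

For $0<v\le1/4$, let $\mathcal P_v=\{P\in\mathcal P:\sigma^2\ge v\}$. On this class $\mu\ge\sigma^2\ge v$.

**Theorem 4.1.** *Let $s\ge4$ and $\epsilon>0$. There are $n_0,\delta>0$ such that, for every $n\ge n_0$ and $|\tau|\le\delta/n$, some rule $T$ with $T\ge n/2$ and $\bar X_T\ge v/2$ satisfies the following for all $P\in\mathcal P_v$:*

1. $\mathbb E_P\log\bar X_T=\log\mu-\tau$;
2. $\|T\sqrt\mu/n-1\|_{L^s}\le\epsilon$;
3. $\mathbb E_P[T]\,\mathrm{Var}_P(\log\bar X_T)\le(1+\epsilon)\,\sigma^2/\mu^2$.

*In particular, for $\tau=0$ the logarithm of the sample mean is exactly unbiased.*

*Proof.* Let $g\in C_c^\infty(\mathbb R)$ be real and equal to $\log$ on $[v/2,1]$. Let $\phi:[0,1]\to(0,1]$ be smooth and equal to $\sqrt x$ on $[v/2,1]$. We apply Proposition 3.3 with

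$$\mathcal C=\mathcal P_v,\qquad\mathcal B=\mathcal B_g,\qquad T_N=\min\{m\ge N:\bar X_m\ge v/2\}.$$

By Hoeffding's inequality, $\mathbb P(\bar X_m<v/2)\le e^{-mv^2/2}$ on $\mathcal P_v$. So $T_N$ is finite, and $\log\bar X_{T_N}$ is bounded.

*Verification of (A1).* For $h$ of degree $k\le N$ we have, on $\mathcal P_v$,

$$\beta_N(h)=[h\,g(\bar X_N)]-g(\mu)[h]+\sum_{m>N}[h_m],\qquad h_m=h\,\mathbf 1\{T_N\ge m\}\big(g(\bar X_m)-g(\bar X_{m-1})\big).$$

Lemma 3.2 handles the first two terms. The statistic $h_m$ has degree $m$ and vanishes unless $S_m\le1+mv/2$. A change of measure gives

$$[h_m]=\gamma^m\,U\big[h_me^{S_m-mv/2}\big],\qquad\gamma=e^{v/2}[e^{-X_1}].$$

By Lemma 3.1(c), the second factor has norm at most $Cm^r\|h\|_\infty$.

On $\mathcal P_v$ we have $[e^{-X_1}]\le1-(1-e^{-1})\mu\le e^{-0.6v}$, so $\gamma\le e^{-v/10}$. Let $\chi_0$ be smooth, equal to $1$ below $e^{-v/10}$ and to $0$ above $e^{-v/20}$. Replacing $\gamma^m$ by $\chi_0(\gamma)\gamma^m$ changes nothing on $\mathcal P_v$. By Lemma 3.1(a),

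$$\|\chi_0(\gamma)\gamma^m\|_r\le Cm^{2r+2}e^{-mv/20}.$$

The modified sum over $m>N$ therefore has norm at most $CN^{-2}\|h\|_\infty$. This proves (A1).

*Verification of (A2) and (A3).* On $\mathcal P_v$ we have $\mathcal BF=DF/\mu-\sigma^2F/(2\mu^2)$. Since $D\mu=\sigma^2$,

$$\mathcal B\big(\phi(\mu)G\big)=DG/\phi(\mu)\quad\text{on }\mathcal P_v .\tag{4.1}$$

Taking $G=1$ gives (A3) with $c=0$. For (A2), by (4.1) and Lemma 3.1(a), it is enough to solve $DG=F$ on $\mathcal P_v$ with $\|G\|_r\le C\|F\|_r$.

Let $\chi$ be smooth, equal to $0$ below $v/2$ and to $1$ above $v$. The operator $QF=\chi(\sigma^2)\,UF$ is bounded on $\mathcal A_r$, and

$$Q^jF(P)=F(P_{-j})\prod_{i=0}^{j-1}\chi(\sigma^2_{-i}).$$

If the product is nonzero, (2.2) gives $\sigma_t^2\ge v/(2e)$ for all $t\in[-j,0]$. It follows that $1\ge\mu_0-\mu_{-j}\ge jv/(2e)$. Hence $Q^j=0$ for $j>2e/v$.

Put $\tilde F=\sum_{j\ge0}Q^jF$, a finite sum, and $G=V\tilde F$. Then $\|G\|_r\le C\|F\|_r$. On $\mathcal P_v$, Lemma 3.1(c) gives

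$$DG=\tilde F-U\tilde F=\tilde F-Q\tilde F=F .$$

*Conclusion.* Apply Proposition 3.3 with tolerance $\epsilon'/2$, where $0<\epsilon'\le\min(\epsilon,1)$. This gives assertion 1 and $T\ge N\ge n/2$. The difference $T-N$ is at most the last $m$ with $\bar X_m<v/2$, or zero if there is none. Its moments are thus bounded uniformly on $\mathcal P_v$. With $n_P=n/\sqrt\mu$, we get $\|T/n_P-1\|_{L^s}\le\epsilon'$ for large $n$. This is assertion 2.

For assertion 3, let $\Delta=\bar X_T-\mu$ and $Z=\log(\bar X_T/\mu)$. In the rest of the proof $C$ depends only on $v$. Doob's inequality for the reversed martingale $\bar X_m$, $m\ge n/2$, gives $\|\Delta\|_{L^4}\le Cn^{-1/2}$. Since $|\mu Z-\Delta|\le C\Delta^2$, we have $\|\mu Z-\Delta\|_{L^2}\le C/n$.

Now write $n_P\Delta=(S_T-T\mu)+(n_P-T)\Delta$. Wald's identity $\mathbb E(S_T-T\mu)^2=\sigma^2\mathbb ET$ and Hölder's inequality give

$$\|\Delta\|_{L^2}\le\sigma\sqrt{\mathbb ET}/n_P+C\epsilon'n^{-1/2}.$$

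As $\mathbb ET\le(1+\epsilon')n_P$, we conclude that

$$\mu\sqrt{\mathbb ET}\,\|Z\|_{L^2}\le\sigma+C\epsilon'+Cn^{-1/2}.$$

Since $\sigma\ge\sqrt v$, assertion 3 follows for small $\epsilon'$ and large $n$. ∎

The quantity $\sigma^2/\mu^2$ is the sequential Cramér–Rao bound of Wolfowitz [17] for estimating $\log\mu$ in the family $P_t$. Exact unbiasedness thus costs asymptotically nothing. The cost can also be given any prescribed number of finite moments. By comparison, MLMC with $M_02^\ell$ samples at level $\ell$ and level probabilities proportional to $2^{-\alpha\ell}$, $1<\alpha<2$, as in [6], has a cost with infinite variance.

The proof of assertions 1 and 2 uses little about the logarithm. It applies to any smooth function $g$ on $(0,1]$ with nonvanishing derivative, with $|g'(\mu)|^{-1/2}$ in place of $\sqrt\mu$. Indeed, for $\phi=|g'|^{-1/2}$, identity (4.1) becomes $\mathcal B_g(\phi(\mu)G)=g'(\mu)\phi(\mu)DG$.

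The upper bound on the weights, however, cannot be replaced by a moment condition if the expected cost is to be finite.

**Proposition 4.2.** *Let $T$ be a rule for positive weights, and let $P$ be a law on $[\alpha,1]$, $\alpha>0$, with mean $\mu$ and $\mathbb E_PT<\infty$. Let $x>1$ satisfy $x/\mu-1>\mathbb E_P[T]\log(x/\alpha)$. Then, for all small $\eta>0$,*

$$\tau_T\big((1-\eta)P+\eta\delta_x\big)>\tau_T(P).$$

*Proof.* Couple the two runs by replacing each weight by $x$ independently with probability $\eta$. The runs agree unless one of the first $T$ original weights is replaced, which has probability at most $\eta\,\mathbb E_PT$. So $\mathbb E\log\bar X_T$ increases by at most $\eta\,\mathbb E_P[T]\log(x/\alpha)$. The logarithm of the mean increases by $\eta(x/\mu-1)+O(\eta^2)$. ∎

## 5. Indicator kernels

With an indicator kernel, the ABC weights are Bernoulli with mean $\mu$. The analysis in [6] needs positive weights and excludes this case. Theorem 4.1 covers it when $\mu$ stays away from $0$ and $1$. We now allow arbitrarily small $\mu$, and write $\tau_T(\mu)$ for the gap. A finite gap requires $S_T\ge1$ almost surely.

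**Theorem 5.1.** *Let $0<b<1$, and let $T$ be a rule with $S_T\ge1$ almost surely for every $\mu\in(0,b]$. Then*

$$\int_0^b\frac{\tau_T(\mu)}{\mu^{2/3}(1-\mu)}\,\mathrm d\mu<0 .$$

*Hence a finite constant gap on $(0,b]$ is negative, and no rule has a finite constant gap on $(0,1)$.*

*Proof.* Give $\mu$ the prior density proportional to $\mu^{-2/3}(1-\mu)^{-1}$ on $(0,b)$. Then $\log\mu$ is integrable. Given a stopped sample with $T=m$ and $S_T=k$, the posterior density is proportional to $\mu^{k-2/3}(1-\mu)^{m-k-1}$ on $(0,b)$.

If $k=m$, the posterior mean of $\log\mu$ is less than $0=\log(k/m)$. If $1\le k<m$, the posterior is the $\mathrm{Beta}(k+\frac13,m-k)$ law conditioned on $\mu<b$. This conditioning can only lower the mean of $\log\mu$, which is therefore at most

$$-\sum_{j=k}^{m-1}\frac1{j+1/3}<-\sum_{j=k}^{m-1}\log\Big(1+\frac1j\Big)=\log\frac km .$$

Here we used $\log(1+1/j)\le(j(j+1))^{-1/2}<(j+1/3)^{-1}$. Averaging over the sample gives $\mathbb E\log\mu<\mathbb E\log\bar X_T$, which is the stated inequality.

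Finally, $\tau_T(\mu)\ge\log\mu$. Letting $\mu\to1$ shows that a constant gap on $(0,1)$ could not be negative. ∎

So the positive constant gap that VBIL aims for does not exist here, and neither does a zero gap. A negative constant gap preserves the optimum equally well, and it can be attained.

**Theorem 5.2.** *Let $0<b<1$ and $\epsilon>0$. For every $\tau<0$ sufficiently close to $0$, there is a rule $T$ such that, for all $\mu\in(0,b]$,*

$$\tau_T(\mu)=\tau\qquad\text{and}\qquad\mathbb ET\le\frac{1+\epsilon}{2|\tau|\mu}.$$

*Proof.* We apply Proposition 3.3 to the class $\mathcal C$ of Bernoulli laws with $0<\mu\le b$. Let $T_N$ be the time of the $N$th success, and let

$$\mathcal BF=DF+\tfrac12(1-\mu)F .$$

Jensen's inequality gives $\mathbb E|\log\bar X_{T_N}|\le\log(1/\mu)$.

*Verification of (A1).* Put $m=2r+2$ and $N_0=2m+8$. Let $N\ge N_0(1+k)^3$, so that $k\le\sqrt N$ and $k\le N/2$. Condition on a pilot of length $k$ with $j$ successes. Then $T_N-k$ is a sum of $N-j$ independent geometric variables. With $y=u/N$,

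$$\mathbb E\big[e^{-u\mu T_N/N}\,\big|\,\text{pilot}\big]=e^{-A},\qquad A=k\mu y+(N-j)\log\Theta,\qquad\Theta=1+\int_0^ye^{\mu z}\,\mathrm dz .$$

By Frullani's integral, the conditional mean of $\log(\bar X_{T_N}/\mu)=-\log(\mu T_N/N)$ is

$$\int_0^\infty\big(e^{-A}-e^{-u}\big)\frac{\mathrm du}{u}.\tag{5.1}$$

We estimate this as a function of $\mu$ in $C^m[0,1]$. The $O$ terms below refer to that norm.

For $u\le\sqrt N$ we have $\log\Theta=y-(1-\mu)y^2/2+O(y^3)$. Hence

$$u-A=\frac{u(j-k\mu)+(1-\mu)u^2/2}{N}+O\Big(\frac{ku^2+u^3}{N^2}\Big).$$

This is bounded in norm, and so

$$e^{-A}-e^{-u}=e^{-u}\left\{\frac{u(j-k\mu)+(1-\mu)u^2/2}{N}+O\Big(\frac{(1+k)^2(u^2+u^4)}{N^2}\Big)\right\}.$$

For $u>\sqrt N$ and $i\ge1$, we have $0\le\partial_\mu^i\Theta\le y^i\Theta$, and thus $|\partial_\mu^iA|\le Cu^i$. Since $\Theta\ge1+y$,

$$\|e^{-A}\|_{C^m}\le Cu^m(1+u/N)^{-N/2}\le Cu^m(1+u/N_0)^{-N_0/2}\le Cu^{-4}.$$

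This range therefore contributes $O(N^{-2})$ to (5.1), as do the tails of the terms containing $e^{-u}$. We conclude that (5.1) equals

$$\frac{j-k\mu+(1-\mu)/2}{N}+R_j(\mu),\qquad\|R_j\|_{C^m}\le\frac{C(1+k)^2}{N^2}.$$

By Lemma 3.1(b), on $\mathcal C$,

$$\beta_N(h)=N^{-1}\mathcal B[h]+\sum_{j=0}^k[h\mathbf 1\{S_k=j\}]\,R_j(\mu).$$

Lemma 3.1(a) now gives (A1).

*Verification of (A2) and (A3).* Let $\psi$ be smooth and positive on $[0,1]$, and equal to $1/(1-x)$ on $[0,b]$. Given $F\in\mathcal A_r$, put $\tilde F=\psi(\mu)F$ and

$$G(P)=\int_0^1u^{-1/2}\,\tilde F\big(uP+(1-u)\delta_0\big)\,\mathrm du .$$

A sample from $uP+(1-u)\delta_0$ is obtained by setting each weight to zero with probability $1-u$. Averaging a statistic over this operation increases neither its degree nor its supremum. Thus $\|G\|_r\le2\|\tilde F\|_r\le C\|F\|_r$.

On Bernoulli laws, $D=\mu(1-\mu)\,\mathrm d/\mathrm d\mu$ and $G(\mu)=\mu^{-1/2}\int_0^\mu x^{-1/2}\tilde F(x)\,\mathrm dx$. It follows that $\mathcal BG=(1-\mu)\tilde F=F$ on $\mathcal C$, which is (A2). The case $F=1$ gives (A3) with $c=1$ and $\phi(x)=\int_0^1u^{-1/2}\psi(ux)\,\mathrm du$. Note that $\phi\ge2$ on $[0,b]$.

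Apply Proposition 3.3 with $n=1/|\tau|$ and $s=1$. The gap is $\tau$, and $\mathbb EN\le(1+\epsilon)n/2$. Since $S_T=N$, Wald's identity gives $\mathbb ET=\mathbb EN/\mu$. ∎

## 6. Examples

### 6.1. Approximate Bayesian computation

A Gaussian kernel, divided by its maximum, gives weights in $(0,1]$. Suppose that their variance is positive and continuous in $\theta$, as it is in the normal location example of [6]. On a compact parameter region, all the laws $P^\theta$ then lie in one class $\mathcal P_v$. For variational densities supported in that region, Theorem 4.1 with $\tau=0$ makes both the ELBO estimate and the gradient (2.1) unbiased. On an unbounded region, the rule can be chosen at each $\theta$ from any known lower bound $v(\theta)>0$ on the variance, although the expected cost under $q_\lambda$ need not then be finite.

For an indicator kernel, Theorem 5.2 needs only an upper bound $b<1$ on the acceptance probability. It gives $\tilde L=L+|\tau|$. The VBIL optimum is then exact, and subtracting the known constant recovers the ELBO.

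### 6.2. Generalized linear mixed models

In the logistic random-intercept model of [6, 14], the likelihood is a product of integrals, one for each individual. Draw the random effects from their prior. Each weight is then a product of probabilities and lies in $[0,1]$. On a parameter region where the variances of these weights are at least $v$, apply the rule of Theorem 4.1 with $\tau=0$ to each individual. The sum of the logarithms of the sample means is an unbiased estimate of the log-likelihood, for any number of individuals.

## 7. Concluding remarks

Applying a strictly concave function to a noisy unbiased inner estimate always produces a bias, a familiar obstacle in nested simulation [10]. We have shown that optional stopping can bias the inner estimate by exactly the compensating amount, simultaneously over an infinite-dimensional class of laws. The sample size that does this is governed by the square root of the likelihood.

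Theorems 4.1 and 5.2 are existence results. The corrections $a_k$ are defined by a convergent series, and the value of $n_0$ supplied by the proof grows very quickly as $v\to0$. We do not claim that these rules outperform MLMC or inverse binomial sampling at practical budgets. We also leave open whether a zero gap is possible for all laws on $[\alpha,1]$, $\alpha>0$, including nearly degenerate ones, and whether the construction extends to randomized quasi-Monte Carlo sampling.
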